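\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\Acc}{\mathrm{Acc}}

\title{The Exact Range of Calibration Error for Equivariant Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier with a built-in symmetry must make one decision for a whole orbit, even when the true labels on that orbit disagree. Berman, Ginesin, Pacini and Walters showed that this mismatch gives upper and lower bounds on expected calibration error (ECE) in terms of the distribution of the model's confidence. We replace their main upper bound with the optimal one. It is the value of a convex program in five real variables, and their bound is the objective of this program at one point. Our bound holds for any group, requires no smoothness, and allows the group to permute the labels. It is attained whenever the orbit space and the confidence distribution are atomless. We also find the optimal lower bound and characterize the closure of the set of attainable reliability curves. For invariant classifiers on $K$ labels with confidence at least $1/K$, as with a softmax output, the earlier lower bound is always zero. For these classifiers we determine the whole set of attainable pairs of accuracy and ECE, including its boundary.
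\end{abstract}

\section{Introduction}

Symmetry constraints are often imposed on a network when the data respect them only in part. The cost in accuracy is understood: an invariant classifier errs at least on the points that disagree with the majority label of their orbit \citep{wang}. The effect on calibration was studied by \citet{berman}. Their main result (Theorem~4 there, refined in their Corollary~1) says that an invariant model $h$ with confidence distribution $r$ satisfies
\begin{equation}\label{eq:old}
\ECE(h)\le \frac12+\int\Big|p-\frac12\Big|\,dr(p)-m\,r(P_2).
\end{equation}
Here $P_2$ is the set of confidence values at which the model is right at least half the time, and $m$ is a lower bound on the error that invariance forces at every confidence value.

This leaves open which calibration errors can actually occur. The right side of \eqref{eq:old} is at least $1/2-m$, so it stays near or above $1/2$ when even a small part of the data respects the symmetry and forms its own confidence level. The accompanying lower bound only involves confidences below $1/K$, where $K$ is the number of labels, and a softmax network never reports such a confidence.

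We show that the answer depends on the data only through the accuracies $a$ and $b$ of the worst and the best label on a random orbit. Consider invariant models whose confidence has a given density $r$ on $[1/K,1]$ with mean $\bar p$, and suppose the orbit space is atomless. Such a model with accuracy $\alpha$ and calibration error $e$ exists \emph{if and only if} $\E a\le\alpha\le\E b$ and
\[
\Delta+|\alpha-\bar p+\Delta|\;\le\; e\;\le\;
\min_{\theta\in[0,1],\,|\lambda|\le1}\Big\{\int|p-\theta|\,dr+\E\max_{z\in\{a,b\}}\big(|z-\theta|+\lambda(z-\alpha)\big)\Big\},
\]
where $\Delta=\max_{\theta\in[0,1]}\{\int(p-\theta)_+\,dr-\E(b-\theta)_+\}$. In Example~\ref{ex:disc}, the earlier bounds confine ECE at best to $[0,0.5]$, and the true range is $[0.075,0.175]$.

Our contributions are the following.
\begin{enumerate}
\item We characterize, up to closure, the \emph{reliability curves} of equivariant classifiers (Theorem~\ref{thm:curves}).
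\item We prove the \emph{optimal upper bound} on ECE (Theorem~\ref{thm:upper}), and show that it is never larger than \eqref{eq:old} and can be smaller by almost $1$.
\item We prove the \emph{optimal lower bound} and show that every value between the two bounds occurs (Theorem~\ref{thm:lower}). For confidences at least $1/K$ this gives the region above (Theorem~\ref{thm:softmax}).
\item We show that the upper bound is nearly attained on \emph{finitely many small orbits}, and that \emph{continuous softmax models} approach every point of the region (Propositions~\ref{prop:finite} and~\ref{prop:cont}).
\end{enumerate}

\section{Related Work}

\paragraph{Equivariant Learning.}
\citet{wang} and \citet{petrache} quantify the error caused by a misspecified symmetry. The closest work to ours is \citet{berman}, from which we take the problem and the idea of applying orbit-wise error bounds on the level sets of the confidence. We know of no later improvement of their bounds. \citet{bousias} use the increasing convex order to study group averaging in conformal prediction, which concerns a different notion of calibration.

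\paragraph{Calibration Error.}
We use the confidence form of ECE from \citet{guo}. \citet{feng} optimize a designer's payoff over randomized predictors of a binary outcome under an ECE budget. They use mean-preserving contractions and convex dual functions, and their optimal predictors are calibrated on a middle interval and miscalibrated at the two ends. Our minimizers in Theorem~\ref{thm:softmax} have that shape as well. In our problem the confidence distribution is prescribed, the model is deterministic, and the model chooses the label whose correctness it forecasts. \citet{kato} obtains sharp lower bounds on calibration error by a minimax argument, with the predictor fixed and the label distribution unknown. We fix the data and vary the model.

\paragraph{Convex Order.}
That conditional expectations are described by the convex order goes back to \citet{blackwell} and \citet{strassen}, and \citet{degroot} brought this comparison to forecasting. When $a=b$ there is no label to choose. Theorem~\ref{thm:curves} is then a form of this classical fact, and the formula in Theorem~\ref{thm:lower} becomes the weak transport duality of \citet{gozlan}. To avoid randomized models we use results of \citet{dww} and \citet{nutz}.

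\section{Background}

We fix the notation for group actions and state three known results that the proofs use.

\subsection{Equivariance}

Let $(X,\mathcal B,\PP)$ be a probability space, $Y$ a set of $K\ge2$ labels, and $f\colon X\to Y$ a measurable ground truth. A group $G$ acts on $X$ by measurable maps and on $Y$ by permutations. Neither $\PP$ nor $f$ has to respect the action. A \emph{label rule} is a measurable $u\colon X\to Y$ with $u(gx)=gu(x)$ for all $g$ and $x$. We assume that one exists. This is automatic in the \emph{invariant case}, where $G$ acts trivially on $Y$.

Let $\I$ be the $\sigma$-algebra of measurable sets that are unions of orbits. A measurable real function is invariant exactly when it is $\I$-measurable. Conditioning on $\I$ takes the place of integration over a fundamental domain. Our inequalities need no further hypothesis. To show that they are attained we use the following one.

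\begin{assume}[Atomless orbit space]\label{ass}
The space $(X,\I,\PP)$ has no atoms.
\end{assume}

For a compact group acting orthogonally on $\R^d$, this holds as soon as every orbit has probability zero. Indeed, for a dense sequence $(x_n)$ the invariant functions $\mathrm{dist}(\cdot,Gx_n)$ separate orbits, and they are all almost surely constant on an atom.

\subsection{Convexity Tools}

\paragraph{Partitions \citep{dww}.}
Let $F_1,\dots,F_n$ be integrable $\R^d$-valued functions on an atomless probability space. As $(A_i)$ runs over the measurable partitions, the vectors $\sum_i\E[F_i\one_{A_i}]$ form a compact convex set.

\paragraph{Minimax \citep{sion}.}
Let $D$ and $\Xi$ be convex subsets of Euclidean spaces, with $D$ compact. If $\Lambda\colon D\times\Xi\to\R$ is continuous, concave in its first argument and convex in its second, then $\max_D\inf_\Xi\Lambda=\inf_\Xi\max_D\Lambda$.

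\paragraph{Refined Strassen theorem \citep[Theorem~3.1]{nutz}.}
Let $z$ be a $[0,1]$-valued random variable on an atomless probability space, and let $\nu$ be a distribution on $[0,1]$ that is below $z$ in convex order. Then the same space carries a random variable $M$ with distribution $\nu$ and $\E[z\mid M]=M$. The convex order condition is equivalent to $\int p\,d\nu=\E z$ together with $\int(p-\theta)_+\,d\nu\le\E(z-\theta)_+$ for all $\theta\in[0,1]$.

\section{Invariant and Equivariant Classification Calibration}

We first reduce the data to two numbers per orbit and describe the reliability curves that they permit. We then maximize and minimize ECE over those curves.

\subsection{Classification Problem}

A \emph{model} is a pair $h=(h_Y,h_P)$, where $h_Y$ is a label rule and the confidence $h_P\colon X\to[0,1]$ is measurable and invariant. Its \emph{confidence distribution} $r$ is the distribution of $h_P$. Its \emph{reliability curve} is $\Acc_p(h)=\PP(f=h_Y\mid h_P=p)$, defined for $r$-almost every $p$. Its accuracy is $\int\Acc_p(h)\,dr$, and
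\[
\ECE(h)=\int|\Acc_p(h)-p|\,dr(p).
\]
By differentiation of measures, this agrees with the definition through shrinking bins in \citet{berman}.

For a label rule $u$, let $z_u=\PP(f=u\mid\I)$ be its orbit-wise accuracy. Since $h_P$ is invariant, $\Acc_p(h)=\E[z_{h_Y}\mid h_P=p]$.

\begin{lemma}\label{lem:ab}
There are label rules $u_-$ and $u_+$ such that $a:=z_{u_-}$ and $b:=z_{u_+}$ satisfy $a\le z_u\le b$ almost surely, for every label rule $u$.
\end{lemma}

\begin{proof}
Two rules that agree at $x$ agree on $Gx$. So $\{u=u'\}\in\I$, and $z_u=z_{u'}$ almost surely on this set. The essential supremum of the family $(z_u)$ equals $\sup_n z_{u_n}$ for some sequence of rules. Outside an invariant null set, $u_i(x)=u_j(x)$ implies $z_{u_i}(x)=z_{u_j}(x)$ for all $i,j$. There the sequence $(z_{u_n}(x))_n$ takes at most $K$ values, so its supremum is attained at a first index $N(x)$. Put $N=1$ on the null set. Then $N$ is invariant and measurable, and $u_+(x)=u_{N(x)}(x)$ is the required rule. The rule $u_-$ is built in the same way.
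\end{proof}

In the invariant case,
\[
a=\min_y\PP(f=y\mid\I)\le\frac1K\le\max_y\PP(f=y\mid\I)=b.
\]
Thus $1-b$ and $1-a$ are the majority and minority dissents of \citet{wang} and \citet{berman}, normalized by the mass of the orbit. In every case the accuracy of a model lies in $[\E a,\E b]$.

\subsection{Attainable Reliability Curves}

\begin{defn}[Admissible curves]
For convex $\varphi\colon\R\to\R$, put $\Phi(\varphi)=\E\max\{\varphi(a),\varphi(b)\}$. For a distribution $r$ on $[0,1]$, let $\C_r$ be the set of measurable $\gamma\colon[0,1]\to[0,1]$ such that
\[
\int\varphi(\gamma(p))\,dr(p)\le\Phi(\varphi)\qquad\text{for all convex }\varphi.
\]
A \emph{step curve} is a curve that takes finitely many values.
\end{defn}

The set $\C_r$ is convex and closed in $L^1(r)$. By Jensen's inequality it contains the constants $\E a$ and $\E b$, and hence all constants between them.

To build models, partition $X$ into $2n$ invariant sets $A_i^\pm$, $1\le i\le n$, and use the rule $u_\pm$ on $A_i^\pm$. The cell $A_i=A_i^-\cup A_i^+$ then has total mass and correctly classified mass
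\[
w_i=\PP(A_i),\qquad v_i=\E[a\one_{A_i^-}+b\one_{A_i^+}].
\]
Let $D_n\subset\R^{2n}$ be the set of all vectors $(w,v)$ obtained in this way.

\begin{lemma}\label{lem:cells}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] $D_n$ is compact and convex. For $s,t\in\R^n$ and $\varphi(z)=\max_i(s_i+t_iz)$,
\begin{equation}\label{eq:support}
\max_{(w,v)\in D_n}\sum_i(s_iw_i+t_iv_i)=\Phi(\varphi).
\end{equation}
\item[(b)] Let $A\in\I$ have positive probability, let $z$ be bounded and $\I$-measurable, and let $\rho$ be a distribution on $[0,1]$. There is an $\I$-measurable $W\colon A\to[0,1]$ such that, under $\PP(\cdot\mid A)$, $W$ has distribution $\rho$ and $\E[z\mid W]$ is constant.
\item[(c)] Let $(w,v)\in D_n$, and let $S_1,\dots,S_n$ be a Borel partition of $[0,1]$ with $r(S_i)=w_i$. There is a model with confidence distribution $r$ whose reliability curve equals $v_i/w_i$ on $S_i$ whenever $w_i>0$.
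\end{enumerate}
\end{lemma}

\begin{proof}
(a) Compactness and convexity follow from the partition theorem on $(X,\I,\PP)$. The linear functional is maximized by choosing, at each point, the first pair $(i,z)$ with $z\in\{a,b\}$ that maximizes $s_i+t_iz$. This gives \eqref{eq:support}.

(b) By the partition theorem with $F_1=(1,z)$ and $F_2=0$, every invariant set splits into two invariant sets with equal probability and equal integral of $z$. Split $A$ in this way, then split both halves, and so on. Let $\epsilon_k\in\{0,1\}$ record the half containing $x$ at stage $k$. Under $\PP(\cdot\mid A)$ the $\epsilon_k$ are independent fair bits, and $\E[z\mid\epsilon_1,\dots,\epsilon_k]$ is constant for every $k$. By martingale convergence, $\E[z\mid\epsilon_1,\epsilon_2,\dots]$ is constant. Take $W=Q_\rho(\sum_k2^{-k}\epsilon_k)$, where $Q_\rho$ is the quantile function of $\rho$.

(c) Take the partition and the label rule $u$ that produce $(w,v)$. On each $A_i$ with $w_i>0$, define $h_P$ by (b) with $z=z_u$ and $\rho=r(\cdot\mid S_i)$. Put $h_P=0$ on the remaining null cells. For every Borel set $T$ we get $\PP(h_P\in T)=r(T)$ and
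\[
\E[z_u\one(h_P\in T)]=\sum_{i:\,w_i>0}\frac{v_i}{w_i}\,r(T\cap S_i).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:curves}
The reliability curve of every model with confidence distribution $r$ lies in $\C_r$. Under Assumption~\ref{ass}, every step curve in $\C_r$ is the reliability curve of such a model, and $\C_r$ is the $L^1(r)$ closure of the set of their reliability curves.
\end{thm}

\begin{proof}
Let $z=z_{h_Y}$. Jensen's inequality and $a\le z\le b$ give $\E\varphi(\E[z\mid h_P])\le\E\varphi(z)\le\Phi(\varphi)$.

Conversely, suppose $\gamma\in\C_r$ equals $c_i$ on $S_i$ for a partition $S_1,\dots,S_n$. For $s,t\in\R^n$ and $\varphi(z)=\max_i(s_i+t_iz)$,
\[
\sum_i r(S_i)(s_i+t_ic_i)\le\int\varphi(\gamma)\,dr\le\Phi(\varphi).
\]
By \eqref{eq:support}, no hyperplane strictly separates $(r(S_i),c_ir(S_i))_i$ from $D_n$. The point therefore belongs to $D_n$, and Lemma~\ref{lem:cells}(c) gives the model.

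Finally, take any $\gamma\in\C_r$ and average it with respect to $r$ over dyadic intervals. The resulting step curves lie in $\C_r$ by Jensen's inequality, and converge to $\gamma$ in $L^1(r)$.
\end{proof}

In the invariant case, if $f$ agrees almost surely with an invariant function, then $a=0$, $b=1$, and every curve is admissible. Correct invariance alone therefore places no restriction on calibration. This is consistent with the galaxy classification experiment of \citet{berman}.

\subsection{ECE Upper Bounds}

Besides $r$, the proof of \eqref{eq:old} uses one fact about the model: its reliability curve lies in $[1/2,1-m]$ on a set of mass $r(P_2)$. We allow any closed interval $J\subseteq[0,1]$ and any mass $\pi$ in this role, and we also allow the accuracy $\alpha$ to be given. For
\[
\xi=(\theta,\lambda,\mu,s_{+},s_{-})\in\Xi:=[0,1]\times\R\times[0,\infty)\times\R^2,
\]
define a convex function of $z$ and a convex function of $\xi$ by
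\begin{align*}
\varphi_\xi(z)&=\lambda z+\max_{\sigma=\pm1}\Big\{\sigma(z-\theta)+\Big(\mu+\max_{j\in J}s_\sigma(z-j)\Big)_+\Big\},\\
B(\xi)&=\int|p-\theta|\,dr+\Phi(\varphi_\xi)-\lambda\alpha-\mu\pi.
\end{align*}
The following is our main theorem.

\begin{thm}\label{thm:upper}
Let $\mathcal M$ be the set of models with confidence distribution $r$, accuracy $\alpha$, and $r\{p:\Acc_p(h)\in J\}\ge\pi$. Every $h\in\mathcal M$ satisfies
\[
\ECE(h)\le U(r,\alpha;J,\pi):=\inf_{\xi\in\Xi}B(\xi).
\]
If Assumption~\ref{ass} holds, $r$ is atomless and $\mathcal M$ is nonempty, then equality holds for a model in $\mathcal M$ whose reliability curve takes at most four values. Both statements remain true if the condition on accuracy is dropped and $\lambda$ is fixed at $0$.
\end{thm}

\begin{proof}
Let $h\in\mathcal M$ have curve $\gamma$. If $z\in J$, then $\max_{j\in J}s_\sigma(z-j)\ge0$. Hence, for all $z$,
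\[
\varphi_\xi(z)\ge\lambda z+|z-\theta|+\mu\one_J(z).
\]
Using $|\gamma(p)-p|\le|p-\theta|+|\gamma(p)-\theta|$ and then Theorem~\ref{thm:curves},
\[
\ECE(h)\le\int|p-\theta|\,dr+\int\varphi_\xi(\gamma)\,dr-\lambda\alpha-\mu\pi\le B(\xi).
\]

For attainment, write $U=U(r,\alpha;J,\pi)$. Since $\mathcal M$ is nonempty, $U\ge0$. Index four cells by $(\sigma,k)\in\{\pm1\}\times\{0,1\}$. The sign $\sigma$ is the intended sign of accuracy minus confidence, and $k=1$ marks a cell whose accuracy must lie in $J$. On $D_4\times\Xi$ define
\begin{align*}
\Lambda(w,v;\xi)={}&\int|p-\theta|\,dr+\sum_{\sigma,k}\sigma(v_{\sigma k}-\theta w_{\sigma k})
+\lambda\Big(\sum_{\sigma,k}v_{\sigma k}-\alpha\Big)\\
&+\mu\Big(\sum_\sigma w_{\sigma1}-\pi\Big)
+\sum_\sigma\Big(s_\sigma v_{\sigma1}-w_{\sigma1}\min_{j\in J}s_\sigma j\Big).
\end{align*}
This function is continuous and is affine in $(w,v)$. It is convex in $\xi$ because $w\ge0$. The four affine functions of $z$ attached to the cells have maximum $\varphi_\xi$, so \eqref{eq:support} gives $\max_{D_4}\Lambda(\cdot\,;\xi)=B(\xi)$. By the minimax theorem there is $(w,v)\in D_4$ with
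\begin{equation}\label{eq:saddle}
\Lambda(w,v;\xi)\ge U\ge0\qquad\text{for all }\xi\in\Xi.
\end{equation}
Sending $\lambda\to\pm\infty$, $\mu\to\infty$ and $s_\sigma\to\pm\infty$, one at a time, shows that
\begin{equation}\label{eq:feasible}
\sum_{\sigma,k}v_{\sigma k}=\alpha,\qquad \sum_\sigma w_{\sigma1}\ge\pi,\qquad
w_{\sigma1}\min J\le v_{\sigma1}\le w_{\sigma1}\max J.
\end{equation}

As $r$ is atomless, there is $\theta_0$ with $r[0,\theta_0]=w_{+0}+w_{+1}$. Split $[0,\theta_0]$ into sets $S_{+0},S_{+1}$ and $(\theta_0,1]$ into sets $S_{-0},S_{-1}$, with $r(S_{\sigma k})=w_{\sigma k}$. Let $h$ be the model given by Lemma~\ref{lem:cells}(c). It belongs to $\mathcal M$ by \eqref{eq:feasible}. Since $\sigma(\theta_0-p)=|p-\theta_0|$ on $S_{\sigma k}$,
\[
\ECE(h)\ge\sum_{\sigma,k}\sigma\Big(v_{\sigma k}-\int_{S_{\sigma k}}p\,dr\Big)
=\sum_{\sigma,k}\sigma(v_{\sigma k}-\theta_0w_{\sigma k})+\int|p-\theta_0|\,dr.
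\]
The right side is $\Lambda(w,v;\xi)$ at $\xi=(\theta_0,0,0,0,0)$, which is at least $U$ by \eqref{eq:saddle}. For the last statement, delete the terms containing $\lambda$ throughout.
\end{proof}

Under the hypotheses for attainment, no smaller bound can be stated in terms of the data, the group and $(r,\alpha,J,\pi)$. The hypothesis on $r$ holds whenever the confidence has a density, as it does in \citet{berman}. We now locate their bound within ours.

\begin{cor}\label{cor:compare}
Let $h$ have confidence distribution $r$ and accuracy $\alpha$. Suppose the majority dissent on each confidence fiber is at least $m\in[0,1/2]$, that is, $\E[1-b\mid h_P]\ge m$. Put $P_2=\{p:\Acc_p(h)\ge1/2\}$, $J=[1/2,1-m]$ and $\pi=r(P_2)$. Then
\[
\ECE(h)\le U(r,\alpha;J,\pi)\le B\big(\tfrac12,0,m,-1,1\big)=\frac12+\int\Big|p-\frac12\Big|\,dr-m\,r(P_2).
\]
\end{cor}

\begin{proof}
The hypothesis gives $\Acc_p(h)\le1-m$, so $h\in\mathcal M$. At the stated point and for $z\in[0,1]$, the term $\sigma=+1$ in $\varphi_\xi$ is $z-\frac12+(1-z)_+=\frac12$. The term $\sigma=-1$ is $\max\{\frac12-z,m\}\le\frac12$. Hence $\Phi(\varphi_\xi)=\frac12$.
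\end{proof}

If $m>1/2$, then $r(P_2)=0$, and replacing $m$ by $1/2$ leaves \eqref{eq:old} unchanged. Corollary~1 of \citet{berman} takes $m$ to be the smallest dissent of a fiber. Their Theorem~4 bounds this number from below by the dissent $k(Gx^*)$ of a single orbit.

Without the interval $J$ the program becomes smaller. Write $U(r,\alpha)$ for the bound with $\pi=0$, and $U(r)$ for the bound when the accuracy is also left free.

\begin{cor}\label{cor:simple}
For $\alpha\in[\E a,\E b]$,
\begin{align}
U(r,\alpha)&=\min_{\theta\in[0,1],\,|\lambda|\le1}\Big\{\int|p-\theta|\,dr+\E\max_{z\in\{a,b\}}\big(|z-\theta|+\lambda(z-\alpha)\big)\Big\},\label{eq:U}\\
U(r)&=\frac{\E b-\E a}{2}+\min_{\theta\in[0,1]}\Big\{\int|p-\theta|\,dr+\E\Big|\frac{a+b}{2}-\theta\Big|\Big\}.\notag
\end{align}
Both bounds are attained if Assumption~\ref{ass} holds and $r$ is atomless. For invariant binary classification,
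\begin{equation}\label{eq:binary}
U(r)=\frac12+\int\Big|p-\frac12\Big|\,dr-\E(1-b).
\end{equation}
\end{cor}

\begin{proof}
We have $\varphi_\xi(z)\ge\lambda z+|z-\theta|$, with equality when $\mu=s_+=s_-=0$. This choice is therefore optimal when $\pi=0$. For $\lambda\ge1$ the inner maximum in \eqref{eq:U} is at $z=b$, and $\E|b-\theta|+\lambda(\E b-\alpha)$ is nondecreasing in $\lambda$. The range $\lambda\le-1$ is symmetric, so $|\lambda|\le1$ suffices.

The formula for $U(r)$ follows from $\max\{|a-\theta|,|b-\theta|\}=\frac{b-a}2+|\frac{a+b}2-\theta|$. In the binary case $a+b=1$, and $\theta=\frac12$ is optimal by the triangle inequality. For attainment, $\mathcal M$ is nonempty by Theorem~\ref{thm:curves} applied to the constant curve $\alpha$.
\end{proof}

In \eqref{eq:binary} the amount subtracted is the entire minimum error of an invariant classifier. In \eqref{eq:old} it is the error of the least affected orbit or fiber, multiplied by $r(P_2)$.

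\subsection{Upper Bounds with Finitely Many Orbits}

A finite dataset violates Assumption~\ref{ass}, and it cannot realize most confidence distributions exactly. The bound \eqref{eq:U} is still optimal up to a constant times the mass of the largest orbit. We write $W_1$ for the Wasserstein distance.

\begin{proposition}\label{prop:finite}
Suppose $X$ consists of $N$ measurable orbits with probabilities $q_i\in(0,\varepsilon]$. For every distribution $r$ on $[0,1]$ and every $\alpha\in[\E a,\E b]$, there is a model $h$ with confidence distribution $r'$ and accuracy $\alpha'$ such that
\[
W_1(r,r')\le2\varepsilon,\qquad|\alpha-\alpha'|\le3\varepsilon,\qquad\ECE(h)\ge U(r,\alpha)-7\varepsilon\ge U(r',\alpha')-12\varepsilon.
\]
\end{proposition}

\begin{proof}
Each orbit has four options, given by a sign $\sigma$ and one of the rules $u_\pm$. Let each orbit divide its mass among them. These fractional assignments form a product of $N$ simplices. Let $t$ be the total mass with sign $+$, let $v_\sigma$ be the correctly classified mass with sign $\sigma$, and put
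\[
\Psi(\theta)=\int|p-\theta|\,dr+v_+-v_-+\theta(1-2t).
\]
The maximum of $\Psi(\theta)+\lambda(v_++v_--\alpha)$ over assignments is the expression in braces in \eqref{eq:U}. By the minimax theorem with $\lambda\in\R$, some assignment has $v_++v_-=\alpha$ and $\Psi(\theta)\ge U(r,\alpha)$ for all $\theta\in[0,1]$.

The assignments with the same $(t,v_+,v_-)$ form a polytope defined by nonnegativity and $N+3$ equations. A vertex has at most $N+3$ nonzero entries, so it divides at most three orbits. Give each of these a single option, and use $t,v_\pm,\Psi$ for the new assignment. The accuracy moves by at most $3\varepsilon$. An orbit contributes to $\Psi(\theta)$ its mass times an average of numbers $\sigma(z-\theta)\in[-1,1]$, so now $\Psi\ge U(r,\alpha)-6\varepsilon$.

List the orbits with sign $+$ first, and give them consecutive intervals $I_i\subset[0,1]$ of lengths $q_i$. Let $p_i$ be the mean of the quantile function $Q_r$ on $I_i$. The oscillations of $Q_r$ on these intervals sum to at most $1$, so $W_1(r,\sum_iq_i\delta_{p_i})\le\varepsilon$. Move each $p_i$ by at most $\varepsilon$ within $[0,1]$ to make them distinct, and use the results as confidences. Each fiber is now one orbit, so
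\[
\ECE(h)\ge v_+-v_--\int_0^tQ_r+\int_t^1Q_r-\varepsilon=\Psi(\theta_0)-\varepsilon,
\]
where $\theta_0$ is a $t$-quantile of $r$. Finally, \eqref{eq:U} gives $|U(r,\alpha)-U(r',\alpha')|\le W_1(r,r')+|\alpha-\alpha'|$.
\end{proof}

\subsection{Upper Bound Examples}

\begin{example}[Rotation invariance on a disc]\label{ex:disc}
Let $\PP$ be uniform on the unit disc, let $G=\mathrm{SO}(2)$, and let $f$ be the indicator of the first quadrant. Then $a=\frac14$ and $b=\frac34$. Let $r$ be uniform on $[\frac12,1]$. With the best value $m=\frac14$, the bound \eqref{eq:old} equals $\frac34-\frac14r(P_2)\ge\frac12$.

Let $\alpha\in[\frac12,\frac34]$. Taking $\theta=\frac34$ and $\lambda=1$ in \eqref{eq:U} gives $\ECE(h)\le\frac78-\alpha$. Equality holds for the admissible curve that equals $\frac34$ for $p\le\frac34$ and $2\alpha-\frac34$ for $p>\frac34$. Theorem~\ref{thm:softmax} below applies with $\Delta=\int(p-\frac34)_+\,dr=\frac1{16}$. The attainable errors therefore form the interval
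\[
\Big[\tfrac1{16}+\big|\alpha-\tfrac{11}{16}\big|,\ \tfrac78-\alpha\Big].
\]
At accuracy $0.7$ this is $[0.075,0.175]$.
\end{example}

\begin{example}[A gap close to one]
Divide the same disc into $K\ge3$ equal sectors with distinct labels, so that $a=b=1/K$. Let $r$ be uniform on $[1/K,1/K+\varepsilon]$ for a small $\varepsilon$. Then $U(r)=\varepsilon/2$. Since $r(P_2)=0$, the bound \eqref{eq:old} equals $1-1/K-\varepsilon/2$.
\end{example}

\subsection{ECE Lower Bounds}

For $\alpha\in[\E a,\E b]$, define
\[
L(r,\alpha)=\sup\Big\{\int\varphi\,dr+\lambda\alpha-\Phi(\varphi+\lambda\,\mathrm{id})\ :\ \varphi\text{ convex and 1-Lipschitz},\ \lambda\in\R\Big\}.
\]

\begin{thm}\label{thm:lower}
Every model with confidence distribution $r$ and accuracy $\alpha$ has $\ECE(h)\ge L(r,\alpha)$. Under Assumption~\ref{ass}, $L(r,\alpha)$ is the infimum of ECE over these models, for every $\alpha\in[\E a,\E b]$. If $r$ is also atomless, then every $e$ with $L(r,\alpha)<e\le U(r,\alpha)$ is the ECE of such a model.
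\end{thm}

\begin{proof}
Let $h$ have curve $\gamma$. Since $\varphi$ is 1-Lipschitz, Theorem~\ref{thm:curves} gives
\[
\ECE(h)\ge\int\varphi\,dr-\int\varphi(\gamma)\,dr
=\int\varphi\,dr+\lambda\alpha-\int\big(\varphi(\gamma)+\lambda\gamma\big)\,dr
\ge\int\varphi\,dr+\lambda\alpha-\Phi(\varphi+\lambda\,\mathrm{id}).
\]

Now suppose Assumption~\ref{ass} holds. The constant curve $\alpha$ is realized by a model, so $L=L(r,\alpha)\le1$. Partition $[0,1]$ into intervals $S_1,\dots,S_n$ of length $1/n$. Put $r_i=r(S_i)$, and let $p_i$ be the mean of $r$ on $S_i$, or any point of $S_i$ if $r_i=0$. For $(w,v)\in D_n$, $s\in\R^n$, $t\in[-1,1]^n$ and $\lambda\in\R$, let
\[
\Lambda'=\sum_is_i(r_i-w_i)+\sum_it_i(r_ip_i-v_i)+\lambda\Big(\alpha-\sum_iv_i\Big).
\]
The function $\varphi(z)=\max_i(s_i+t_iz)$ is convex and 1-Lipschitz. Jensen's inequality gives $\sum_ir_i(s_i+t_ip_i)\le\int\varphi\,dr$. Hence, by \eqref{eq:support},
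\[
\min_{D_n}\Lambda'=\sum_ir_i(s_i+t_ip_i)+\lambda\alpha-\Phi(\varphi+\lambda\,\mathrm{id})\le L.
\]
By the minimax theorem applied to $-\Lambda'$, one point $(w,v)\in D_n$ has $\Lambda'\le L$ for all $(s,t,\lambda)$. It follows that $w_i=r_i$, $\sum_iv_i=\alpha$ and $\sum_i|r_ip_i-v_i|\le L$. Lemma~\ref{lem:cells}(c) gives a model with accuracy $\alpha$, a step curve, and ECE at most $L+1/n$.

For the last statement, let $\gamma_0$ be such a step curve with ECE below $e$. Let $\gamma_1$ be the step curve attaining $U(r,\alpha)$ in Theorem~\ref{thm:upper}. Each $(1-c)\gamma_0+c\gamma_1$ with $c\in[0,1]$ is a step curve in $\C_r$ with mean $\alpha$, so Theorem~\ref{thm:curves} realizes it. Its ECE is continuous in $c$ and therefore takes the value $e$.
\end{proof}

Theorem~5 of \citet{berman} gives the lower bound $\int(m_0-p)_+\,dr$, where $m_0$ is the smallest value of $\E[a\mid h_P]$. When $a\ge m_0$ on all orbits, this is the choice $\varphi(z)=(m_0-z)_+$, $\lambda=0$ above. Since $m_0\le1/K$, their bound vanishes whenever $h_P\ge1/K$. We now solve that case in closed form. Put
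\[
\bar p=\int p\,dr,\qquad\Delta=\max_{\theta\in[0,1]}\Big\{\int(p-\theta)_+\,dr-\E(b-\theta)_+\Big\}.
\]
Taking $\theta=1$ shows that $\Delta\ge0$.

\begin{thm}\label{thm:softmax}
In the invariant case, let $r$ be concentrated on $[1/K,1]$. Every model with confidence distribution $r$ and accuracy $\alpha$ satisfies
\begin{equation}\label{eq:softlow}
\ECE(h)\ge\Delta+|\alpha-\bar p+\Delta|.
\end{equation}
Under Assumption~\ref{ass}, equality is attained for every $\alpha\in[\E a,\E b]$. If $r$ is also atomless, the pairs of accuracy and ECE of models with confidence distribution $r$ form exactly the set
\[
\big\{(\alpha,e):\ \E a\le\alpha\le\E b,\quad\Delta+|\alpha-\bar p+\Delta|\le e\le U(r,\alpha)\big\}.
\]
\end{thm}

\begin{proof}
For a curve $\gamma$ with mean $\alpha$, put $O(\gamma)=\int(p-\gamma(p))_+\,dr$. Its ECE is $2O(\gamma)+\alpha-\bar p$. So \eqref{eq:softlow} is equivalent to
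\begin{equation}\label{eq:over}
O(\gamma)\ge\max\{\Delta,\ \bar p-\alpha\}.
\end{equation}
Clearly $O(\gamma)\ge\bar p-\alpha$. By Theorem~\ref{thm:curves}, a reliability curve satisfies
\begin{equation}\label{eq:hinge}
\int(\gamma-\theta)_+\,dr\le\E(b-\theta)_+\qquad\text{for all }\theta\in[0,1].
\end{equation}
Integrating $(p-\theta)_+\le(p-\gamma)_++(\gamma-\theta)_+$ then gives $O(\gamma)\ge\Delta$.

We next construct a model with equality in \eqref{eq:over}. Write $\kappa=1/K$, so that $a\le\kappa\le b$. If $\alpha\le\kappa$, the constant curve $\alpha$ is realized by Theorem~\ref{thm:curves} and has $O=\bar p-\alpha$. Assume from now on that $\alpha>\kappa$.

\emph{The curve.} We have $(p-\theta)_+\le(p-\kappa)_++(\kappa-\theta)_+$ and $b\ge\kappa$, so $\Delta\le\int(p-\kappa)_+\,dr$. Hence there is $\tau\in[\kappa,1]$ with $\int(p-\tau)_+\,dr=\Delta$. The curve $\gamma_*(p)=\min\{p,\tau\}$ has mean $\bar p-\Delta$ and $O(\gamma_*)=\Delta$. It satisfies \eqref{eq:hinge}, because the left side is $0$ for $\theta\ge\tau$ and is $\int(p-\theta)_+\,dr-\Delta$ for $\theta<\tau$.

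If $\alpha\le\bar p-\Delta$, choose $c\in[\kappa,\tau]$ so that $\gamma=\min\{p,c\}$ has mean $\alpha$. Then $\gamma\le\gamma_*$ satisfies \eqref{eq:hinge}, and $O(\gamma)=\bar p-\alpha$.

If $\alpha>\bar p-\Delta$, choose $c\in[\kappa,1]$ so that $\gamma=\max\{\gamma_*,c\}$ has mean $\alpha$. Then $O(\gamma)\le\Delta$. For $\theta\ge c$, the left side of \eqref{eq:hinge} is the same as for $\gamma_*$. For $\theta<c$, it equals $\alpha-\theta\le\E b-\theta$. So \eqref{eq:hinge} holds again.

In both cases it suffices to realize $\gamma$. On $[\kappa,1]$ it has the form $\gamma(p)=\min\{\max\{p,c_0\},c_1\}$ with $\kappa\le c_0\le c_1$. Constant curves are realized by Theorem~\ref{thm:curves}, so we may assume $c_0<c_1$.

\emph{The labels.} On the atomless space $(X,\I,\PP)$ there is a uniform variable $V$ of which $b$ is almost surely a nondecreasing function. Use $u_+$ on $\{V>t\}$ and $u_-$ elsewhere, and call the resulting orbit-wise accuracy $z$. By continuity we can choose $t$ with $\E z=\alpha$. There is $\beta\in[\kappa,1]$ such that, almost surely, $b\ge\beta$ on $\{V>t\}$ and $b\le\beta$ elsewhere. We claim that
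\begin{equation}\label{eq:cx}
\int(\gamma-\theta)_+\,dr\le\E(z-\theta)_+\qquad\text{for all }\theta\in[0,1].
\end{equation}
For $\theta\ge\beta$ we have $(z-\theta)_+=(b-\theta)_+$, so this is \eqref{eq:hinge}. For $\theta\le\kappa$ the left side is $\alpha-\theta=\E(z-\theta)$. On $[\kappa,\beta]$ the right side is affine in $\theta$, since $z$ almost surely avoids $(\kappa,\beta)$. The left side is convex in $\theta$, so the inequality extends from the two endpoints to this interval.

\emph{The confidences.} By \eqref{eq:cx} and the refined Strassen theorem, there is an $\I$-measurable $M$ with $\E[z\mid M]=M$ whose distribution is that of $\gamma$ under $r$. Put $h_P=M$ on $\{c_0<M<c_1\}$. On $\{M=c_0\}$ and $\{M=c_1\}$, define $h_P$ by Lemma~\ref{lem:cells}(b) with $\rho=r(\cdot\mid[0,c_0])$ and $\rho=r(\cdot\mid[c_1,1])$ respectively, ignoring either event if it is null. These events have probabilities $r[0,c_0]$ and $r[c_1,1]$, and $z$ has means $c_0$ and $c_1$ on them. The three ranges of $h_P$ are disjoint. Thus $h_P$ has distribution $r$ and $\E[z\mid h_P]=\gamma(h_P)$.

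This proves attainment. The right side of \eqref{eq:softlow} therefore equals $L(r,\alpha)$, and the last statement follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

The number $\bar p-\Delta$ is the mean of $\gamma_*$, and so lies in $[1/K,\E b]$. Under Assumption~\ref{ass}, the least ECE compatible with $r$ is therefore exactly $\Delta$. In particular, a perfectly calibrated invariant model with confidence distribution $r$ on $[1/K,1]$ exists if and only if $r$ is below $b$ in the increasing convex order. Past accuracy $\bar p-\Delta$, each gain in accuracy raises the least possible ECE by the same amount.

Our constructions use measurable confidence maps, and ECE is not continuous under uniform approximation of a model. The next result shows that requiring continuity does not improve the bounds. The \emph{softmax model} of a logit map $\ell\colon X\to\R^K$ reports the label of largest softmax probability, with ties broken in a fixed order, together with that probability.

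\begin{proposition}\label{prop:cont}
In the invariant case, let $G$ be a compact group acting orthogonally on $X=\R^d$, with the Borel $\sigma$-algebra. For every model $h$ with $h_P\ge1/K$ almost surely, there are softmax models with continuous invariant logits whose confidence distributions, accuracies and ECEs converge to those of $h$.
\end{proposition}

\begin{proof}
Divide $[1/K,1]$ into $2^n$ equal intervals and round $h_P$ to their midpoints. By martingale convergence, the ECE of the rounded model tends to $\ECE(h)$. We may therefore assume that $h$ takes finitely many values $(y_i,p_i)$, with $1/K<p_i<1$, on invariant Borel sets $A_i$.

Choose compact sets $C_i\subseteq A_i$ of total probability at least $1-\varepsilon$, and discard the empty ones. Replacing $C_i$ by $GC_i$ makes them invariant, while keeping them compact and disjoint. Let $\delta>0$ be smaller than all distances between them. Let $\ell_i$ be a logit vector whose softmax gives $p_i$ to $y_i$ and equal probabilities to the other labels. The map
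\[
\ell(x)=\sum_i\big(1-\mathrm{dist}(x,C_i)/\delta\big)_+\,\ell_i
\]
is continuous and invariant, and its softmax model equals $h$ on $\bigcup_iC_i$. The accuracy changes by at most $\varepsilon$, and so does the confidence distribution in $W_1$. The ECE changes by at most $2\varepsilon$, because $\ECE(h)=\sup_\psi\E[\psi(h_P)(\one(f=h_Y)-h_P)]$ over measurable $\psi\colon[0,1]\to[-1,1]$.
\end{proof}

\subsection{Lower Bound Example}

When confidences below $1/K$ are allowed, the strict inequality $L(r,\alpha)<e$ in Theorem~\ref{thm:lower} cannot be removed.

\begin{example}[An infimum that is not attained]
Let $\PP$ be uniform on $[0,1]\times S^1$, with $\mathrm{SO}(2)$ rotating the circle. On the circle over $\omega$, let $f$ be the indicator of an arc of relative length $(1+\omega)/2$. Then $b=(1+\omega)/2$ and $a=1-b$. Let $r$ be uniform on $[0,1]$. The identity curve lies in $\C_r$, because $\int\varphi\,dr=\frac12\E[\varphi(a)+\varphi(b)]$. Hence $L(r,\frac12)=0$.

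Suppose a model with confidence distribution $r$ has zero ECE, and let $z\in\{a,b\}$ be its orbit-wise accuracy. Then $\E[z\mid h_P]=h_P$, so
\[
\E(z-h_P)^2=\E(z-\tfrac12)^2-\E(h_P-\tfrac12)^2=\tfrac1{12}-\tfrac1{12}=0.
\]
Thus $z$ is uniform on $[0,1]$. The set $\{\omega:z=b\}$ must then occupy exactly half of every interval, which contradicts the Lebesgue density theorem.
\end{example}

\section{Limitations}

The bounds concern population ECE and require the joint distribution of $(a,b)$, which has to be estimated in applications. Exact attainment of the upper bound is proved only when both the orbit space and $r$ are atomless. In other cases the inequality holds but may be strict. Optimality refers to the class of all equivariant models, so a fixed architecture or a Lipschitz constraint may permit tighter bounds. The results do not say where in the attainable region a trained network will fall. We do not treat the regression bounds of \citet{berman}.

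\section{Future Work}

A natural next step is to find the attainable region when the confidence map has a given Lipschitz constant. The answer should involve the geometry of the orbit space as well as $(a,b)$. Another is calibration of the full vector of class probabilities, where the group no longer preserves the fibers of an equivariant forecast.

\section{Discussion and Conclusions}

On an atomless orbit space, the calibration of equivariant classifiers is governed by the joint distribution of the worst and best orbit-wise accuracies. From it we obtained the admissible reliability curves and the optimal upper and lower bounds on ECE. Correct invariance rules out no calibration behavior. Incorrect invariance limits how much high confidence a model can justify, and for confidences at least $1/K$ the least calibration error caused by exceeding that limit is exactly $\Delta$.

\end{document}
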